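# On the Approximation Thresholds of Assortment Optimization under Exogenous Demand and Its Re-scaled Version

Claude

*Autonomous unpublished manuscript*

Under the exogenous demand model, also called the 2-attempt model, a customer tries one substitute before giving up. Chung, Ahn and Jasin (2016) made this model more accurate by re-scaling its choice probabilities, and left open the complexity of the resulting assortment problems. We show that under category capacities the best approximation ratio achievable in polynomial time is exactly 1/2 for both the original and the re-scaled model, unless P = NP. The algorithms work for any matroid constraint. Under the Small-Set Expansion Hypothesis, 1/2 is optimal even with a single cardinality limit, and so is the classical 1/2-approximation for maximum directed cut with given part sizes.

When every category must be filled exactly, re-scaling has a cost. Suppose that customers make $k\ge2$ attempts and that at most a fraction $s$ of each offerable product's potential demand comes from substitution. The threshold is then $1-s$ without re-scaling and, under the Unique Games Conjecture, $(1-s)\max\{1-s,1/k\}$ with it. We also show that under such quotas no polynomial-time method for mixed logit improves on the worst-case guarantee of the 1-attempt model, unless P = NP.

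*Key words:* assortment optimization; exogenous demand; multi-attempt model; hardness of approximation

## 1. Introduction

A choice model is useful for assortment planning if it predicts demand well and can be optimized under the firm's business rules. The exogenous demand model has long been a popular compromise between these requirements (Kök and Fisher 2007). It needs only first- and second-choice probabilities, and its revenue is an explicit quadratic function of the assortment. The Markov chain model of Blanchet et al. (2016) uses the same data but lets substitution continue indefinitely.

Chung et al. (2016) asked whether exogenous demand can be made more accurate while remaining tractable under constraints. They allow $k$ attempts and then re-scale the choice probabilities to sum to one. The re-scaled model is exact for multinomial logit, and its integer program solves quickly in their experiments. They note, however, that they know of no complexity analysis even for the original model. We study their question through the best revenue guarantee available in polynomial time.

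The closest earlier work is Feldman et al. (2019). They prove strong NP-hardness for preference lists of length two and give a linear programming algorithm for lists of length $k$. They also sharpen its guarantee for $k=2$ and treat a cardinality limit. Aouad et al. (2018) prove strong inapproximability for long lists.

With two attempts, revenue is a directed cut function, so results on maximum directed cut (Max-DICUT) apply. The known guarantees are 0.87446 without constraints (Brakensiek et al. 2023) and 1/2 with a cardinality constraint (Ageev et al. 2001). Under a matroid constraint, general submodular maximization gives 0.401 (Buchbinder and Feldman 2024). Ghuge et al. (2022) use such connections for paired combinatorial logit. For *undirected* cuts with a cardinality constraint, semidefinite programming achieves about 0.858 (Raghavendra and Tan 2012), so one might expect a similar improvement here. We are not aware of a tight hardness result for constrained exogenous demand, or of any approximation guarantee for the re-scaled model.

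**Our contribution.** We say that a problem has *threshold* $\alpha$ if it has a polynomial-time $\alpha$-approximation and achieving $\alpha+\epsilon$ is NP-hard for every $\epsilon>0$. Our main result is that the 2-attempt and re-scaled 2-attempt models both have threshold 1/2 under category capacities, the "maximum subset" constraints of Chung et al. (2016). The optimal algorithms round the continuous relaxations of their integer programs. Table 1 lists this result and its companions. The parameter $s$ bounds the share of a product's potential demand that comes from substitution, and $s=1$ is no restriction.

**Table 1. Approximation thresholds.** SSEH and UGC mark hardness results that assume the Small-Set Expansion Hypothesis and the Unique Games Conjecture.

| Constraints | Attempts | Original model | Re-scaled model |
|---|---|---|---|
| Category capacities, or general matroids | 2 | $1/(1+s)$ | $1/2$ for $s=1$ |
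| One cardinality limit (SSEH) | 2 | $1/(1+s)$ | $1/2$ for $s=1$ |
| Exact category quotas | any fixed $k\ge2$ | $1-s$ | $(1-s)\max\{1-s,1/k\}$ (UGC) |
| None | 2 | equivalent to Max-DICUT | not determined |

One construction underlies the hardness results for constrained problems. Premium products sell mainly when certain cheap products are absent. An optimal assortment withdraws very few cheap products and collects the revenue of both groups. We show that it is hard to do noticeably better than withdrawing all of them or none.

The construction also applies to the underlying mixed logit model. Let $u$ bound each segment's purchase probability when every product is offered. By Theorem 1 of Chung et al. (2016), optimizing the $k$-attempt model exactly earns a fraction $1-u^k$ of the true optimum. We show that the polynomial-time threshold under quotas is $1-u$, and that under capacities it is NP-hard to beat $1/(1+u)=1-u+O(u^2)$.

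## 2. Choice Models and Constraints

Let $\mathcal N$ be the set of products, with prices $r_i\ge0$, and let $0$ be the no-purchase alternative. All numerical data and parameters are rational.

### 2.1. Multi-Attempt Model

A customer is described by a list. A *long* list consists of $k$ distinct products. A *short* list consists of fewer than $k$ distinct products followed by $0$. The input gives the lists and their probabilities, which we call masses. Chung et al. (2016) derive these masses from a mixed logit model, which can approximate any distribution over lists.

For $i\in S\cup\{0\}$, let $\hat\pi_k(i,S)$ be the mass of lists whose first entry in $S\cup\{0\}$ is $i$. This quantity cannot decrease when other products are removed. The $k$-attempt revenue is
$$N(S)=\sum_{i\in S}r_i\hat\pi_k(i,S).$$

Let $\lambda_i$ be the mass of lists that start with $i$, and $\bar\lambda_i$ the mass of lists that contain $i$. We assume $\lambda_0>0$. For $i\in S$,
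$$\lambda_i\le\hat\pi_k(i,S)\le\bar\lambda_i. \tag{1}$$
An instance has *substitution share at most $s$* if $\lambda_i\ge(1-s)\bar\lambda_i$ for every product that belongs to some feasible assortment.

For $k=2$, write $\lambda_{ji}$ for the mass of the list $(j,i)$. Then $\hat\pi_2(i,S)=\lambda_i+\sum_{j\in\mathcal N\setminus S}\lambda_{ji}$, which is the exogenous demand model. Draw an arc $i\to j$ of weight $r_i\lambda_{ji}$, and an arc of weight $r_i\lambda_i$ from $i$ to an extra sink. Then $N(S)$ is the weight of the arcs leaving $S$. Adding the sink to $S$ never increases this weight.

### 2.2. Re-scaled Multi-Attempt Model

Let $d$ be the total mass of short lists, and define
$$D(S)=\sum_{i\in S\cup\{0\}}\hat\pi_k(i,S)=d+\text{mass of long lists that meet }S.$$
The re-scaled revenue is $N(S)/D(S)$. It is unchanged when all masses are multiplied by the same positive number.

### 2.3. Constraints and Complexity Assumptions

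Suppose that the products are partitioned into categories. *Capacities* bound from above the number of products offered in each category. *Quotas* prescribe these numbers exactly. A *cardinality limit* bounds $|S|$ from above. Capacities, with or without a cardinality limit, define a matroid. General matroids are given by an independence oracle.

A *Label Cover* instance is a bipartite multigraph $(P,V,E)$ with label sets $\Sigma$ and $\Gamma$ and a map $\varphi_e:\Sigma\to\Gamma$ on each edge. An edge $e=(p,v)$ is satisfied if $\varphi_e$ sends the label of $p$ to the label of $v$. The value of the instance is the largest fraction of edges that one labeling satisfies. We use one theorem and two hypotheses.

- **Label Cover theorem** (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For every $\eta>0$ there are label sets of constant size for which it is NP-hard to distinguish value 1 from value at most $\eta$, on graphs that are regular on each side.

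- **UGC** (Khot 2002). For every $\eta>0$ there is a label set $\Sigma=\Gamma$ of constant size for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$, when all maps $\varphi_e$ are bijections. A proof was announced by OpenAI in 2026 (see Xie 2026, Section 8.3.1). We keep the statement as an explicit assumption.

- **SSEH** (Raghavendra and Steurer 2010). In a regular graph on $V$, let $e(X,Y)=\sum_{v\in X}\Pr(\text{a random neighbor of }v\text{ is in }Y)$. For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases: some set $Z$ of size $\delta|V|$ has $e(Z,Z)\ge(1-\eta)|Z|$; or every such set has $e(Z,Z)\le\eta|Z|$.

## 3. Assortment Optimization

### 3.1. Optimization Formulation and Rounding

Let $k=2$, and let the feasible assortments be the independent sets of a matroid. We relax the integer programs of Chung et al. (2016) by letting $x$ range over the matroid polytope, with
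$$\max\{0,x_i-x_j\}\le y_{ji}\le\min\{x_i,1-x_j\}. \tag{2}$$
Sums over $j,i$ below run over ordered pairs of distinct products. Define
$$
\begin{aligned}
N(x,y)&=\sum_i r_i\Big[\lambda_ix_i+\sum_{j\ne i}\lambda_{ji}y_{ji}\Big]
=\sum_j\lambda_{j0}r_jx_j+\sum_{j,i}\lambda_{ji}(r_jx_j+r_iy_{ji}),\\
D(x,y)&=d+\sum_{j,i}\lambda_{ji}(x_j+y_{ji}).
\end{aligned}
$$
When $x$ is the indicator $\mathbf 1_S$, these equal $N(S)$ and $D(S)$. Both $N$ and $N/D$ can be maximized over the relaxation in polynomial time, the latter by the standard conversion of a linear fractional program to a linear program.

We use pipage rounding in the following form (Calinescu et al. 2011; Vondrák 2013 treats points outside the base polytope). *Let $F$ be a multilinear quadratic polynomial whose quadratic coefficients are nonpositive, and let $f$ lie in a matroid polytope. Then an independent set $S$ with $F(\mathbf 1_S)\ge F(f)$ can be found in polynomial time.*

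Our algorithms lower some coordinates of $x$, which keeps the point in the polytope, and then apply this rounding. Capping coordinates is a familiar device in non-monotone submodular maximization (e.g., Vondrák 2013). For the re-scaled model, the amount by which we lower a coordinate also depends on the price.

THEOREM 1. *Under any matroid constraint, there are polynomial-time algorithms with the following guarantees:*

*(a) $1/(1+s)$ for the 2-attempt model with substitution share at most $s$;*

*(b) $1/2$ for the re-scaled 2-attempt model.*

*Proof.* (a) Let $(x,y)$ maximize $N(x,y)$. Put $\beta=1/(1+s)$ and $f_i=\min\{x_i,\beta\}$. We claim that, for every $i$,
$$f_i\Big[\lambda_i+\sum_{j\ne i}\lambda_{ji}(1-f_j)\Big]\ge\beta\Big[\lambda_ix_i+\sum_{j\ne i}\lambda_{ji}y_{ji}\Big]. \tag{3}$$

If $x_i=0$, both sides vanish. If $x_i>\beta$, then $f_i=\beta$, and (3) follows from $x_i\le1$ and $y_{ji}\le1-x_j\le1-f_j$.

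If $0<x_i\le\beta$, then $f_i=x_i$ and the share bound applies to $i$. The left bracket is at least
$$\bar\lambda_i-\beta(\bar\lambda_i-\lambda_i)\ge(1-\beta s)\bar\lambda_i=\beta\bar\lambda_i,$$
and the right bracket is at most $\bar\lambda_ix_i$. This proves (3).

Multiply (3) by $r_i$ and sum over $i$. The left side is the multilinear extension of $N$, whose quadratic coefficients are nonpositive. Pipage rounding gives $N(S)\ge\beta N(x,y)$.

(b) Let $(x,y)$ maximize $N(x,y)/D(x,y)$, and let $q$ be half of this maximum. Put
$$f_i=\begin{cases}\min\{x_i,1/2\}&\text{if }r_i\ge q,\\ x_i/2&\text{if }r_i<q.\end{cases}$$
In both cases $x_i/2\le f_i\le\min\{x_i,1/2\}$. Define
$$F(f)=-qd+\sum_j\lambda_{j0}r_jf_j+\sum_{j,i}\lambda_{ji}\Big[(r_j-q)f_j+(r_i-q)f_i-(r_i-q)^+f_if_j\Big].$$
Its quadratic coefficients are nonpositive. Replacing $(r_i-q)^+$ by $r_i-q$ gives the multilinear extension of $N-qD$. Hence $F(\mathbf 1_S)\le N(S)-qD(S)$ for every $S$.

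We claim that the bracket of the pair $(j,i)$ is at least
$$\tfrac12(r_jx_j+r_iy_{ji})-q(x_j+y_{ji}). \tag{4}$$
Its first term is at least $(r_j-q)x_j/2$, with equality if $r_j<q$.

Suppose that $r_i\ge q$. If $x_i\le1/2$, then $f_i\ge y_{ji}$ and $1-f_j\ge1/2$. Otherwise $f_i=1/2$ and $1-f_j\ge y_{ji}$. In both cases the other two terms sum to
$$(r_i-q)f_i(1-f_j)\ge(r_i-q)y_{ji}/2.$$

Suppose that $r_i<q$. By (2), $x_i\le x_j+y_{ji}$, so the other two terms sum to
$$(r_i-q)x_i/2\ge(r_i-q)y_{ji}/2-qx_j/2.$$

Adding the first term gives (4) in either case. Since also $r_jf_j\ge r_jx_j/2$,
$$F(f)\ge\tfrac12N(x,y)-qD(x,y)=0.$$
Pipage rounding returns an independent set with $N(S)-qD(S)\ge0$. Its re-scaled revenue is at least $q$. ■

### 3.2. Hardness under Capacities

The instances in this section have a set $A$ of *premium* products and a disjoint set $B$ of *entry* products. They also specify a positive integer $C$ and, for each $a\in A$, a probability distribution $\nu_a$ on $B$. This distribution will describe where the substitution demand of $a$ comes from. For an assortment $S$, write
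$$T=S\cap A,\qquad W=B\setminus S,\qquad w(S)=\frac{|W|}{|B|},\qquad g(S)=\frac1C\sum_{a\in T}\nu_a(W).$$
Thus $w$ is the fraction of entry products withdrawn, and $g$ measures the demand that this sends to the offered premium products. If $|T|=C$, withdrawing entry products at random gives $g=w$ on average. The next lemma says that it is hard to do better.

LEMMA 1. *Fix $\epsilon\in(0,1)$. For instances in which every feasible assortment has $|T|\le(1+\epsilon)C$, it is NP-hard to distinguish the following cases.*

*Yes: some feasible $S$ has $|T|=C$, $w(S)\le\epsilon$ and $g(S)\ge1-\epsilon$.*

*No: every feasible $S$ has $g(S)\le w(S)+\epsilon$.*

*This holds (i) under capacities; (ii) under quotas that force $w(S)\le\epsilon$; and (iii) under one cardinality limit, if SSEH holds.*

Parts (i) and (ii) adapt the partition systems of Feige (1998). Part (iii) is related to the hardness of bipartite expansion (Khot and Saket 2016). That result bounds the size of a neighborhood, whereas we need the distribution on the neighborhood to be nearly uniform.

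*Proof.* (i) and (ii). Let $K=\lceil1/\epsilon\rceil$, and take a Label Cover instance with $\eta=\epsilon^2/K$. Set
$$A=P\times\Sigma,\qquad B=V\times\{1,\dots,K\}^{\Gamma},\qquad C=|P|.$$
To sample $(v,z)$ from $\nu_{(p,\ell)}$, choose a random edge $e=(p,v)$ at $p$. Then choose $z$ uniformly subject to $z_{\varphi_e(\ell)}=1$.

Each set $\{p\}\times\Sigma$ is a category with capacity, or quota, one. The set $B$ is a category with capacity $|B|$ in (i) and quota $(1-1/K)|B|$ in (ii).

Suppose that a labeling satisfies every edge. Let $T$ consist of the vertices of $P$ with their labels. Let $W$ consist of the pairs $(v,z)$ for which $z$ equals 1 at the label of $v$. This assortment is feasible, with $w=1/K$ and $g=1$.

Suppose instead that the value is at most $\eta$, and let $S$ be feasible. Enlarging $T$ cannot decrease $g$, so we may assume that $T$ gives every vertex of $P$ a label. Let $\mu_v$ be the distribution of the label projected to $v$ along a random edge at $v$. Giving each $v$ its most likely projected label shows that
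$$\mathbb E_v\sum_t\mu_v(t)^2\le\mathbb E_v\max_t\mu_v(t)\le\eta.$$
By regularity, the distribution $C^{-1}\sum_{a\in T}\nu_a$ has density
$$\phi(v,z)=K\sum_t\mu_v(t)\mathbf 1\{z_t=1\}$$
with respect to the uniform distribution on $B$. The coordinates of $z$ are independent, so
$$\mathbb E(\phi-1)^2=(K-1)\,\mathbb E_v\sum_t\mu_v(t)^2\le\epsilon^2.$$
By Cauchy–Schwarz, $g-w=\mathbb E[(\phi-1)\mathbf 1_W]\le\epsilon$.

(iii) We prove the statement with $3\epsilon$ in place of $\epsilon$, which suffices. Let $J=\lceil\epsilon^{-3}\rceil$, and apply SSEH with $\eta=\epsilon/(9J)$. Write $c=\delta|V|$. We may assume $c\ge2$. A random set $Z$ of size $c$ has $\mathbb E\,e(Z,Z)\ge\delta c/2$. We may therefore also assume $\delta\le2\eta$, since otherwise the second case of SSEH never occurs. Set
$$K=\lceil\epsilon/\delta\rceil,\quad B=V^K,\quad L=\lceil|B|/\epsilon\rceil,\quad A=V\times\{1,\dots,L\},\quad C=Lc.$$
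The construction has polynomial size because $K$ is constant. The cardinality limit is $C+|B|\le(1+\epsilon)C$.

For $v\in V$, a *tuple through $v$* has $v$ in a uniformly random position and independent uniform vertices elsewhere. All $L$ copies of a vertex $p$ have the same distribution $\nu_p$, namely that of a tuple through a random neighbor of $p$.

In the first case of SSEH, let $T$ contain all copies of $Z$, and let $W$ contain all tuples that meet $Z$. Then $w\le K\delta\le2\epsilon$ and $g\ge1-\eta$.

In the second case, fix a feasible $S$. Let $\psi_l(v)$ be the probability that a uniform tuple is in $W$, given that its $l$th coordinate is $v$. The average $\psi=K^{-1}\sum_l\psi_l$ is the probability that a tuple through $v$ is in $W$. Its mean is $w$.

The functions $\psi_l-w$, each applied to its own coordinate, are the projections of $\mathbf 1_W-w$ onto mutually orthogonal subspaces. Hence
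$$\operatorname{Var}\psi\le\frac1K\sum_l\operatorname{Var}\psi_l\le\frac{\operatorname{Var}\mathbf 1_W}{K}\le\frac1K.$$
By Chebyshev's inequality, the set $H=\{v:\psi(v)>w+\epsilon\}$ has at most $|V|/(K\epsilon^2)\le Jc$ elements.

Let $X$ be any set of $c$ vertices. Split $X$ into at most 3 pieces and $H$ into at most $3J$ pieces, all of size at most $\lfloor c/2\rfloor$. Each pair of pieces lies in a set of size $c$. Thus $e(X,H)\le9J\eta c=\epsilon c$, and
$$\sum_{p\in X}\nu_p(W)\le c(w+\epsilon)+e(X,H)\le c(w+2\epsilon).$$
The $C$ largest values of $\nu_a(W)$ therefore sum to at most $C(w+2\epsilon)$. Since $|T|\le(1+\epsilon)C$, we obtain $g\le w+3\epsilon$. ■

THEOREM 2. *Fix $s\in(0,1]$ and a constant $\alpha>1/(1+s)$. Under capacities, it is NP-hard to find an $\alpha$-approximate assortment in the 2-attempt model or the re-scaled 2-attempt model, even with substitution share at most $s$ and only two prices. If SSEH holds, the same is true under one cardinality limit.*

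*Proof.* Take an instance from Lemma 1(i) or (iii), and put $\Lambda=\max_b\sum_a\nu_a(b)$. Premium products have price 1, and entry products have price $sC/(\Lambda|B|)$. For $a\in A$ and $b\in B$, set
$$\lambda_{a0}=\kappa(1-s),\qquad\lambda_{ba}=\kappa s\,\nu_a(b),\qquad\lambda_{b0}=\kappa\Big(\Lambda-s\sum_a\nu_a(b)\Big).$$
Choose $\kappa$ so that these masses sum to $\epsilon$, and let $\lambda_0=1-\epsilon$.

We have $\lambda_a=(1-s)\bar\lambda_a$ and $\lambda_b=\bar\lambda_b=\kappa\Lambda$, so the substitution share is at most $s$. The revenue satisfies
$$\frac{N(S)}{\kappa C}=(1-s)\frac{|T|}{C}+s\,g(S)+s\,(1-w(S)). \tag{5}$$
In the Yes case, (5) is at least $1+s-2\epsilon$ for some feasible $S$. In the No case, it is at most $1+\epsilon$ for every feasible $S$. The ratio of these bounds tends to $1/(1+s)$ as $\epsilon\to0$. Since $1-\epsilon\le D(S)\le1$, the same limit holds for $N/D$. ■

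Theorems 1 and 2 give the first two rows of Table 1. The construction also shows that the algorithm of Ageev et al. (2001) is best possible under SSEH.

COROLLARY 1. *If SSEH holds, it is NP-hard to approximate weighted Max-DICUT with given part sizes within any constant greater than 1/2.*

*Proof.* Use the cardinality instance with $s=1$ and the directed graph of Section 2.1. Require exactly $C+|B|$ vertices on the source side. In the Yes case, pad the assortment with premium products. There are enough of them because $|A|=C/\delta\ge(1+\epsilon)C$, and padding cannot decrease (5). The bound in the No case is unchanged. ■

No customer in these instances moves from a premium product to another product. They are therefore also Markov chain instances. In particular, under SSEH the constant 1/2 in the cardinality-constrained guarantee of Désir et al. (2020) cannot be improved.

### 3.3. The Cost of Re-scaling

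We now allow any number of attempts. The cost of re-scaling depends on whether the firm is free to drop products. If it is, the reciprocal of the approximation ratio increases by essentially at most one.

LEMMA 2. *Let the feasible family be closed under taking subsets. If the $k$-attempt problem has a polynomial-time $\alpha$-approximation for all nonnegative prices, then the re-scaled problem has a polynomial-time $(1-\epsilon)\alpha/(1+\alpha)$-approximation for every fixed $\epsilon\in(0,1)$.*

*Proof.* Let $S^*$ be optimal for the re-scaled problem, with value $Q$. Given $q\ge0$, run the algorithm with prices $(r_i-q)^+$. Delete from its output all products with $r_i<q$, and call the result $S$. The deletion does not decrease the modified revenue.

The modified optimum is at least $N(S^*)-qD(S^*)=(Q-q)D(S^*)$. Also, $\hat\pi_k(0,S)\le d\le D(S^*)$. Therefore
$$N(S)-qD(S)=\sum_{i\in S}(r_i-q)\hat\pi_k(i,S)-q\hat\pi_k(0,S)\ge\big[\alpha(Q-q)-q\big]D(S^*).$$
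So $N(S)/D(S)\ge q$ whenever $q\le\alpha Q/(1+\alpha)$.

Let $Q_1$ be the best value of a feasible assortment with at most one product. If $Q_1=0$, then $Q=0$. Otherwise, try every $q$ in a geometric grid of ratio $1-\epsilon$ that covers $[\alpha Q_1/2,\max_ir_i]$, and keep the best assortment. ■

Quotas can force the firm to offer products that enlarge the denominator without earning revenue. Re-scaling can then cost a factor of $k$.

THEOREM 3. *Fix $k\ge2$ and $s\in(0,1]$, and let $\sigma=\max\{1-s,1/k\}$. Consider instances with quotas and substitution share at most $s$.*

*(a) The $k$-attempt model has threshold $1-s$.*

*(b) If UGC holds, the re-scaled $k$-attempt model has threshold $(1-s)\sigma$.*

*Both guarantees are attained unconditionally, on any feasible family over which linear functions can be maximized in polynomial time.*

*Proof.* We begin with the algorithms. Let $\tilde N(S)=\sum_{i\in S}r_i\lambda_i$. By (1), $(1-s)N\le\tilde N\le N$ on feasible sets. Maximizing $\tilde N$ gives the guarantee in (a).

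For (b), let $\tilde D(S)$ be $d$ plus the mass of long lists, each counted once for every member of $S$ that it contains. This is an affine function of $\mathbf 1_S$, and $D\le\tilde D\le kD$. The excess count of a list is at most its number of offered entries after the first position. Hence, for feasible $S$,
$$(1-s)\big(\tilde D(S)-D(S)\big)\le(1-s)\sum_{i\in S}(\bar\lambda_i-\lambda_i)\le s\sum_{i\in S}\lambda_i\le sD(S).$$
It follows that $\sigma\tilde D\le D\le\tilde D$, and so
$$(1-s)\sigma\,\frac ND\le\frac{\tilde N}{\tilde D}\le\frac ND.$$
Dinkelbach's method maximizes $\tilde N/\tilde D$ with polynomially many linear optimizations (Radzik 1992). This gives the guarantee in (b).

*Hardness in (a).* Use Lemma 1(ii) and the masses in the proof of Theorem 2, but give the entry products price zero. For $k\ge3$, append $0$ to each list $(b,a)$. Now $N(S)/(\kappa C)=1-s+s\,g(S)$. Its maximum is at least $1-\epsilon$ in the Yes case and at most $1-s+2\epsilon$ in the No case. This proves (a).

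*Hardness in (b).* From one satisfiability instance, build both the instance just described and a Unique Games instance $(P,V,E)$ with $\eta=\epsilon/k$. Scale the first instance so that its total mass is $\epsilon$, and scale $\kappa$ accordingly. We add a second market with its own products, categories and lists. All its prices are zero and all its lists are long.

The new products are the triples $(v,c,t)\in V\times\{1,\dots,k\}\times\Sigma$ and $k-1$ dummy products. Each pair $(v,c)$ defines a category with quota one. The dummies form a category with quota zero. A feasible assortment thus specifies $k$ labelings of $V$, one for each $c$.

Choose $p\in P$ with probability proportional to its degree, and choose $k$ independent random edges $e_l=(p,v_l)$ at $p$. Also choose a uniform permutation $(c_1,\dots,c_k)$ of $\{1,\dots,k\}$ and a uniform label $\ell\in\Sigma$. These choices define a random list whose $l$th entry is
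$$(v_l,c_l,\varphi_{e_l}(\ell)).$$
Let $\tau=\min\{1,sk/(k-1)\}$, so that $\tau/k+1-\tau=\sigma$. Give the random lists total mass $\tau|\Sigma|/k$. Give total mass $(1-\tau)|\Sigma|$ to lists whose first entry has the same distribution and whose other entries are the dummies.

All positions of the random list have the same marginal distribution. Each triple therefore has $\lambda_i=\sigma\bar\lambda_i\ge(1-s)\bar\lambda_i$. The dummies belong to no feasible assortment, so the substitution share is at most $s$.

Fix a feasible $S$. Given $p$, the edges and the permutation, the $l$th entry is offered for exactly one value of $\ell$, which we call $\ell_l$. The second market contributes
$$D_2(S)=\frac\tau k\,\mathbb E\big|\{\ell_1,\dots,\ell_k\}\big|+1-\tau$$
to the denominator.

If the game has value at least $1-\eta$, use an optimal labeling for every $c$. Each $\ell_l$ equals the label of $p$ unless $e_l$ is violated. The expected number of distinct values is at most $1+k\eta$, so $D_2\le\sigma+\epsilon$.

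Suppose that the game has value at most $\eta$. Given $p$ and the permutation, $\ell_l$ and $\ell_{l'}$ are independent for $l\ne l'$. They agree with probability at most that of the most likely value of $\ell_l$. Assigning this value to $p$, and using the labeling $c_l$ on $V$, shows that this probability averages to at most $\eta$. The expected number of distinct values is thus at least $k-\binom k2\eta$, so $D_2\ge1-\epsilon$.

The decisions in the two markets are independent. The optimal re-scaled revenue is therefore at least $\kappa C(1-\epsilon)/(\sigma+2\epsilon)$ in the Yes case and at most $\kappa C(1-s+2\epsilon)/(1-\epsilon)$ in the No case. The ratio tends to $(1-s)\sigma$ as $\epsilon\to0$. Normalizing the masses does not change it. ■

For $s=1$, part (a) says that exogenous demand has no constant-factor approximation under quotas unless P = NP.

### 3.4. The Underlying Mixed Logit Model

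Consider a mixed logit model whose segments are part of the input. Segment $m$ has probability $\theta_m$ and weights $u_{im}\ge0$, normalized so that $u_{0m}+\sum_{i\in\mathcal N}u_{im}=1$. The true choice probability is
$$\pi(i,S)=\sum_m\theta_m\frac{u_{im}}{u_{0m}+\sum_{j\in S}u_{jm}}.$$
The next theorem applies to every polynomial-time method, whichever approximate choice model it uses.

THEOREM 4. *Fix $u\in(0,1)$, and consider mixed logit models with $u_{0m}\ge1-u$ for all $m$.*

*(a) Under quotas, the threshold is $1-u$. It is attained by optimizing the 1-attempt model.*

*(b) Under capacities, the 1-attempt model again gives $1-u$, and every constant greater than $1/(1+u)$ is NP-hard to achieve. If SSEH holds, the same is true under one cardinality limit.*

*Proof.* With $\lambda_i=\sum_m\theta_mu_{im}$, we have $(1-u)\pi(i,S)\le\lambda_i\le\pi(i,S)$. Maximizing $\sum_{i\in S}r_i\lambda_i$ therefore gives the guarantee $1-u$.

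For hardness, take an instance from Lemma 1 with $\epsilon<u$. We use unnormalized segment masses. For each $a\in A$, create a segment of mass one. It has weight $1-u$ on no purchase, weight $\epsilon$ on $a$, weight $(u-\epsilon)\nu_a(b)$ on each $b\in B$, and weight zero elsewhere. Give $a$ the price $(1-u)/\epsilon$. When offered, it earns $\chi(\nu_a(W))$, where
$$\chi(t)=\frac{1-u}{1-(u-\epsilon)t}.$$
This function is increasing and convex on $[0,1]$, with $\chi(0)=1-u$ and $\chi(1)\le1$. Premium revenue is thus always at most $(1-u)|T|+uC\,g(S)$. By Jensen's inequality, it is at least $C\chi(1-\epsilon)$ for the assortment in the Yes case. Note that $\chi(1-\epsilon)\to1$ as $\epsilon\to0$.

For (a), use Lemma 1(ii) and give the entry products price zero. Revenue in the No case is at most $C(1-u+2\epsilon)$, which proves the claim.

For (b), use Lemma 1(i) or (iii) and give each entry product the price $r_B=\epsilon/|A|$. Entry products earn at most $\epsilon$ in total from the segments above. For each $b\in B$, add a segment of mass $C/(|B|r_B)$, with weight $u$ on $b$ and $1-u$ on no purchase. These segments contribute $uC(1-w(S))$.

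The optimum is at least $C\chi(1-\epsilon)+uC(1-\epsilon)$ in the Yes case and at most $C(1+2\epsilon)$ in the No case. The ratio tends to $1/(1+u)$. ■

### 3.5. Unconstrained Problem

Finally, we show that the drop to 1/2 under exogenous demand is caused by the constraints. The proof combines geometric prices, as in Aouad et al. (2018), with a multi-scale ordering of the kind used by Charikar et al. (2007).

THEOREM 5. *A polynomial-time $\alpha$-approximation for weighted Max-DICUT gives one for the unconstrained 2-attempt problem. Conversely, a polynomial-time $\alpha$-approximation for the unconstrained 2-attempt problem, with or without re-scaling, gives an $(\alpha-\epsilon)$-approximation for Max-DICUT for every fixed $\epsilon>0$.*

*Proof.* The first claim follows from Section 2.1. For the converse, take a loopless directed graph of total weight one. Its maximum directed cut has weight at least 1/4.

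Fix an integer $h\ge2$. For each vertex $i$ and string $\omega\in\{0,1\}^h$, create a product $(i,\omega)$. Its price is $h^{[\omega]}$, where $[\omega]$ is the integer with binary expansion $\omega$.

Sample an arc $i\to j$ by weight, a uniform $t\in\{0,\dots,h-1\}$, and a uniform prefix $\xi\in\{0,1\}^t$. Let $\omega^-$ and $\omega^+$ be independent uniform extensions of $\xi0$ and $\xi1$. Give the list $((j,\omega^-),(i,\omega^+))$ a mass equal to its probability times $h^{-[\omega^+]}$. These masses sum to at most $1/h$. Assign the remaining mass to $\lambda_0$, so that $1-1/h\le D\le1$.

Offering all copies of a vertex set earns at least the weight of its directed cut. Conversely, fix an assortment $S$. Let $f_i(\xi)$ be the fraction of extensions $\omega$ of $\xi$ for which $(i,\omega)\in S$. First choices earn at most $1/h$, so
$$
\begin{aligned}
N(S)&\le\mathbb E\big[f_i(\xi1)(1-f_j(\xi0))\big]+1/h\\
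&\le\mathbb E\big[f_i(\xi0)(1-f_j(\xi0))\big]+\mathbb E\big|f_i(\xi1)-f_i(\xi0)\big|+1/h.
\end{aligned}
$$
For fixed $i$, revealing the bits of a uniform string makes $f_i$ a martingale. Its increments are $\pm(f_i(\xi1)-f_i(\xi0))/2$, and their variances sum to at most 1/4. The middle term is therefore at most $h^{-1/2}$.

For each prefix $\xi$, the first term is the expected weight of a random cut that includes each vertex $i$ independently with probability $f_i(\xi0)$. Try all prefixes and round by conditional expectations. This gives a cut of weight at least $N(S)-h^{-1/2}-1/h$. Taking $h$ large proves the claim for both objectives. ■

By Brakensiek et al. (2023), the best ratio for unconstrained exogenous demand is thus at least 0.87446 and, under UGC, at most 0.87461.

## 4. Concluding Remarks

Under category capacities, exogenous demand and its re-scaled version have the same worst-case threshold, 1/2, and the relaxations of their standard integer programs attain it. Under exact quotas the thresholds differ, assuming UGC. These are worst-case statements. The hard instances use widely separated prices and large categories, so they do not conflict with the fast solution times that Chung et al. (2016) report on random instances.

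Several cases remain open. We have not determined the threshold of the re-scaled 2-attempt model without constraints, or under capacities when $s<1$. Nor have we determined the thresholds under capacities for fixed $k\ge3$, or under precedence constraints. It would also be valuable to prove the result for a single cardinality limit without SSEH.## References

Ageev, A., R. Hassin, M. Sviridenko. 2001. A 0.5-approximation algorithm for MAX DICUT with given sizes of parts. *SIAM Journal on Discrete Mathematics* **14**(2) 246–255.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6) 1661–1669.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* **64**(4) 886–905.

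Brakensiek, J., N. Huang, A. Potechin, U. Zwick. 2023. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *Proceedings of FOCS*. arXiv:2212.11191.

Buchbinder, N., M. Feldman. 2024. Constrained submodular maximization via new bounds for DR-submodular functions. *Proceedings of STOC*.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* **40**(6) 1740–1766.

Charikar, M., K. Makarychev, Y. Makarychev. 2007. On the advantage over random for maximum acyclic subgraph. *Proceedings of FOCS*.

Chung, H., H.-S. Ahn, S. Jasin. 2016. On (re-scaled) multi-attempt approximation of customer choice model and its application to assortment optimization. Ross School of Business Working Paper 1322.

Désir, A., V. Goyal, D. Segev, C. Ye. 2020. Constrained assortment optimization under the Markov chain–based choice model. *Management Science* **66**(2) 698–721.

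Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research* **67**(5) 1283–1299.

Ghuge, R., J. Kwon, V. Nagarajan, A. Sharma. 2022. Constrained assortment optimization under the paired combinatorial logit model. *Operations Research* **70**(2).

Khot, S. 2002. On the power of unique 2-prover 1-round games. *Proceedings of STOC*.

Khot, S., R. Saket. 2016. Hardness of bipartite expansion. *Proceedings of ESA*.

Kök, A. G., M. L. Fisher. 2007. Demand estimation and assortment optimization under substitution: Methodology and application. *Operations Research* **55**(6) 1001–1021.

Radzik, T. 1992. Newton's method for fractional combinatorial optimization. *Proceedings of FOCS*.

Raghavendra, P., D. Steurer. 2010. Graph expansion and the unique games conjecture. *Proceedings of STOC*.

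Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* **42**(1) 265–304.

Xie, Y. 2026. What the machine invented: Mining new mathematical instruments from OpenAI's October 2026 release of AI-generated mathematics. arXiv:2610.17090.
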